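# The Value of Popularity Information for Caches under Non-Stationary Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a cache gains from knowing the popularity of its contents, under shot noise traffic and in the large-cache limit. We measure the memory needed per additional hit, in geometric mean over all attainable hit probabilities, and we assume that inter-request times have a finite logarithmic moment. Each bit of information per repeat request at most halves this memory. If popularity never rises after release, each bit of popularity information about the next request time halves it exactly. For such traffic we characterize when LRU is an optimal online policy at all cache sizes. We also show that a policy which knows all popularities still needs, in the same measure, at least $e^{\gamma_E}\approx1.78$ times the memory of Belady's optimum, where $\gamma_E$ is Euler's constant.

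We then give every content its own unknown profile, with a finite mean number of peaks, and an independent Pareto volume of mean $\bar v$. An explicit policy with no parameters comes within $O(\bar v^{-2/3})$ of the best popularity-aware hit probability, at every cache size. In the worst case over profiles, no online policy has a better exponent.

## I. Introduction

A cache is useful only if it holds what is about to be requested, and in content delivery this changes continually. An operator can rely on recency, as LRU (Least Recently Used) does, exploit the whole request history, or build a popularity predictor. The outcome is commonly compared with Belady's clairvoyant optimum [5]. Choosing among these options requires knowing what each kind of knowledge is worth.

Ahmed et al. [1] introduced a traffic model suited to this question, now called the shot noise model. Contents are released at random, and each draws a random volume of requests along a popularity profile. Extending Che's approximation [2], they showed how the hit probability of LRU depends on lifetimes, volumes and profiles. Their formula was later proved exact for large caches [3], [4].

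The form of the optimal policy is also known. Leconte et al. [6] found it for rectangular profiles, and [7]–[9] show in broad settings that it compares the conditional request rate with a threshold. These results allow the optimum of a given model to be computed, but give no general law for the gaps between levels of knowledge. Compression has been used for prefetching [10], and entropy has been used to bound the performance of caching [11], [12]. The conflict between accuracy and adaptation is studied in [13]. For gradient policies [14], the standard tracking bound [15] corresponds to a loss of order $\bar v^{-1/2}$, where $\bar v$ is the mean volume.

We prove two theorems, both for large caches. Theorem 1 identifies the entropy of the optimal hit curve with an optimal code length for the time to the next request. The value of side information is therefore at most a mutual information, with equality for information about decaying popularity. Three corollaries quantify, for decaying popularity, the steps from LRU to Belady. Theorem 2 treats unknown profiles with Pareto volumes. It shows that the worst-case cost of not knowing popularity has order $\bar v^{-2/3}$, and gives a policy that achieves this order.

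Theorem 1 is a caching analogue of Kelly's theorem on gambling [16]. Its proof uses Schervish's idea of writing the logarithmic score as a mixture of threshold decisions [17], McFadden's entropy of a point process [18], and the closure of decreasing hazard rates under mixtures [19]. The policy of Theorem 2 is related to counter-based replacement [24] and to the CUSUM test [23].

## II. Optimal caching under non-stationary conditions

We describe the model in Sec. II-A and prove the coding theorem in Sec. II-B. We then apply it to popularity prediction (Sec. II-C), to LRU (Sec. II-D) and to clairvoyance (Sec. II-E). Logarithms are natural.

### A. Traffic model and information

Contents of equal size are released at the points of a Poisson process of rate $\gamma$ on the real line. They carry i.i.d. popularity functions $\ell:[0,\infty)\to[0,\infty)$. Given these, each content is requested according to an independent Poisson process whose rate at age $t$ is $\ell(t)$. Its *volume* is $V=\int\ell$, with mean $\bar v\in(0,\infty)$, and its *shape* is $\lambda=\ell/V$.

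Popularity is *decaying* if every $\ell$ is non-increasing, in which case we take $\ell$ right-continuous. In the *$K$-class model* of [1], the shape is one of $K$ fixed functions $\lambda_1,\dots,\lambda_K$. Volumes are *Pareto* if $\Pr(V>v)=(V_{\min}/v)^\beta$ for $v\ge V_{\min}$, where $\beta>1$. Then $\bar v=\beta V_{\min}/(\beta-1)$.

Let a content be requested at ages $t_1<\dots<t_N$. Its *gaps* are $X_i=t_{i+1}-t_i$, with $X_N=\infty$. Let $Y_i$ be what is known about the content just after its $i$-th request. This may be any function of $i$, $\ell$, the request ages and independent noise. Four cases matter most.

| Name | Information $Y_i$ |
|---|---|
| rec (recency only) | none |
| on (online) | $i$ and $X_1,\dots,X_{i-1}$ |
| pop (popularity-aware) | the above, $\ell$ and $t_1$ |
| cl (clairvoyant) | the above and all later gaps |

The pair $(X,Y)$ of a *typical request* is defined by
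$$\mathbb E\,g(X,Y)=\frac1{\bar v}\,\mathbb E\sum_{i=1}^N g(X_i,Y_i).$$
The fraction of repeat requests is $p_\infty=\Pr(X<\infty)=1-\Pr(N\ge1)/\bar v$.

The cache holds $C$ contents. It is empty at time $0$, although earlier requests are on record. A content can enter only when it is requested, and it may be refused. The hit probability is the long-run ratio of expected hits to expected requests.

After a request, the content stays for a time $\min(X,\tau)$, and its next request is a hit if $X\le\tau$. This event is always understood to exclude $X=\infty$. A policy *uses $Y$* if $\tau$ can be written as a function of $Y_i$, the time of the request, all data of the other contents, and independent randomness.

Every online policy uses "on", even if it knows the traffic law: take for $\tau$ the time after which it would evict the content if no further request for it came. A policy that also knows all release times and popularity functions uses "pop". Belady's policy uses "cl".

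A *timer* is a randomized function $\tau$ of $Y$. Define the *hit curve*
$$h_Y(c)=\sup\{\Pr(X\le\tau):\ \mathbb E\min(X,\tau)\le c\}.$$
It is concave, because timers can be mixed, and it rises from $0$ to $p_\infty$. It is continuous at $0$, since $h_Y(c)\le\Pr(X\le x)+c/x$ for every $x>0$. The following standard relaxation, in the spirit of [6], [9], is proved in the Appendix.

**Proposition 1.** *Let $c=C/(\gamma\bar v)$. The supremum $p^*$ of the hit probabilities of policies using $Y$ satisfies*
$$\Big(1-\frac{1+\sqrt{\log C}}{\sqrt C}\Big)h_Y(c)\le p^*\le h_Y(c).$$
*The lower bound needs only the times and the values $Y_i$ of requests that have already arrived.*

Thus $h_Y(c)$ is the optimal hit probability in the *large-cache limit*, in which $\gamma\to\infty$ and $C/(\gamma\bar v)\to c$.

For the rest of Sec. II we assume
$$\mathbb E\big[\,|\log X|\,;\,X<\infty\big]<\infty.\tag{1}$$
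This holds if $\sup\lambda$ and the lifetime $L=\int t\lambda(t)dt$ are bounded and $\mathbb E[V\log^+V]<\infty$. Indeed, $\sum_{i<N}\log^+X_i\le\sum_i t_i$, whose mean is $\mathbb E[VL]$. Also $\Pr(X\le x\mid\ell)\le x\sup\ell$, which gives $\mathbb E[\log^-X\mid\ell]\le1+\log^+\sup\ell$.

### B. Hit probability and entropy

Let $c_Y$ be the inverse of $h_Y$ on $[0,p_\infty)$. Its derivative $c_Y'(p)$ is the memory needed per additional hit at hit probability $p$. Define
$$\mathcal H_Y=\int_0^{p_\infty}\log\big(e\,c_Y'(p)\big)\,dp,\qquad
\Gamma(Y,Z)=\exp\frac{\mathcal H_Y-\mathcal H_Z}{p_\infty}.$$
Up to the constant $p_\infty$, $\mathcal H_Y$ is the entropy $-\int h_Y'\log h_Y'$ of the hit curve. The *memory ratio* $\Gamma(Y,Z)$ is the geometric mean of $c_Y'(p)/c_Z'(p)$.

Densities and entropies of $X$ are taken with respect to Lebesgue measure plus a unit mass at $\infty$. A *decaying code* is a density of the form
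$$f(x)=q(x)e^{-\int_0^xq}\quad(x<\infty),\qquad f(\infty)=e^{-\int_0^\infty q},$$
where $q\ge0$ is non-increasing, left-continuous and integrable near $0$. These are the densities with a log-convex survival function. By Hölder's inequality, a mixture of decaying codes is a decaying code.

**Theorem 1.** *Assume (1), and let the popularity functions be otherwise arbitrary.*

*(a) For every $Y$,*
$$\mathcal H_Y=\min_f\ \mathbb E\big[-\log f(X\mid Y)\big],$$
*where $f(\cdot\mid Y)$ ranges over decaying codes.*

*(b) If $Y$ is a function of $Z$, then*
$$0\le\mathcal H_Y-\mathcal H_Z\le I(X;Z\mid Y),\tag{2}$$
*and $h_Z(c)-h_Y(c)\le\sqrt{\mathcal H_Y-\mathcal H_Z}$ for every $c$.*

*(c) Suppose in addition that popularity is decaying, and that $Z$ is a function of "pop" and independent noise. Then $\mathcal H_Y=H(X\mid Y)$ and $\mathcal H_Z=H(X\mid Z)$. Hence*
$$\Gamma(Y,Z)=\exp\big(I(X;Z\mid Y)/p_\infty\big).$$

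*Proof.* Give memory a price $\theta>0$, and consider the best net gain
$$G_Y(\theta)=\sup_\tau\mathbb E\big[\mathbf 1_{X\le\tau}-\theta\min(X,\tau)\big]
=\sup_c\,\{h_Y(c)-\theta c\}=\int_0^{p_\infty}\big(1-\theta c_Y'(p)\big)_+dp.$$
Clearly $0\le G_Y(\theta)\le\Pr(X<1/\theta)$. The constant timer $\theta^{-1/2}$ gives
$$0\le p_\infty-G_Y(\theta)\le\Pr(\theta^{-1/2}<X<\infty)+\theta^{1/2}.$$
By (1), the integral in (4) below therefore converges absolutely. For $x>0$,
$$\int_0^\infty\big[(1-\theta x)_+-\mathbf 1_{\theta<1}\big]\frac{d\theta}\theta=-\log(ex).\tag{3}$$
The integrand has a constant sign on each side of $\theta=1$, so Tonelli's theorem gives
$$-\mathcal H_Y=\int_0^\infty\big[G_Y(\theta)-p_\infty\mathbf 1_{\theta<1}\big]\frac{d\theta}\theta.\tag{4}$$

We first turn codes into timers. Let $q:(0,\infty)\to[0,\infty]$ be non-increasing, left-continuous and determined by $Y$. Put $\tau_\theta=\sup\{u:q(u)\ge\theta\}$, with $\sup\emptyset=0$. A finite $X$ satisfies $X\le\tau_\theta$ exactly when $\theta\le q(X)$. Moreover $\int_0^\infty\min(X,\tau_\theta)d\theta=\int_0^Xq$. Therefore
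$$\int_0^\infty\big[\mathbf 1_{X\le\tau_\theta}-\theta\min(X,\tau_\theta)-\mathbf 1_{X<\infty,\ \theta<1}\big]\frac{d\theta}\theta
=\mathbf 1_{X<\infty}\log q(X)-\int_0^Xq,\tag{5}$$
where both sides are $-\infty$ if the last integral diverges. For a code, the right side is $\log f(X\mid Y)$. The bracket is at most $\mathbf 1_{1\le\theta<1/X}$, so (1) allows us to take expectations under the integral. Comparison with (4) gives $\mathbb E\log f(X\mid Y)\le-\mathcal H_Y$.

We next turn optimal timers into a code. Let $\tau^*_\theta$ be the smallest maximizer over $u\in[0,\infty]$ of
$$\Pr(X\le u\mid Y)-\theta\,\mathbb E[\min(X,u)\mid Y].$$
It exists by upper semicontinuity, and it attains $G_Y(\theta)$. It is non-increasing in $\theta$, because the term multiplying $\theta$ is non-decreasing in $u$. The function $q(u)=\sup\{\theta:\tau^*_\theta\ge u\}$ is non-increasing and left-continuous, and its timers agree with $\tau^*_\theta$ for all but countably many $\theta$. The mean of (5) is then exactly $-\mathcal H_Y$. Since this is finite, $q$ is almost surely integrable near $0$ and defines a code. This proves (a).

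For (b), equation (4) gives
$$\mathcal H_Y-\mathcal H_Z=\int_0^\infty\big[G_Z(\theta)-G_Y(\theta)\big]\frac{d\theta}\theta,\tag{6}$$
whose integrand is non-negative. Let $f_Z$ be an optimal code for $Z$, and put $f_Y(x)=\mathbb E[f_Z(x)\mid Y]$. This mixture is a decaying code for $Y$. Under the law that makes $X$ and $Z$ conditionally independent given $Y$, the ratio $f_Z(X)/f_Y(X)$ has mean at most $1$. The variational inequality for relative entropy gives
$$\mathbb E\log\frac{f_Z(X)}{f_Y(X)}\le I(X;Z\mid Y),$$
and (2) follows from (a).

As functions of $\log\theta$, both $G_Y$ and $G_Z$ are non-increasing and $1$-Lipschitz, so their difference is $1$-Lipschitz. If its supremum is $d$, then (6) is at least $d^2$. Concave duality gives $h_Y(c)=\inf_\theta\{G_Y(\theta)+\theta c\}$, and hence $h_Z(c)-h_Y(c)\le d$.

For (c), given "pop" the gap $X_i$ has the non-increasing hazard rate $u\mapsto\ell(t_i+u)$. The true conditional densities given $Z$ and given $Y$ are mixtures of such laws, so they are decaying codes. By Gibbs' inequality they attain the minimum in (a). ∎

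### C. The value of popularity prediction

Let $m=\mathbb E[N-1\mid N\ge1]$ be the mean number of repeat requests per requested content.

**Corollary 1.** *In the $K$-class model with decaying popularity, whatever the shapes and volume distributions,*
$$\Gamma(\mathrm{on},\mathrm{pop})\le\Big(e^{3/2}K\,(1+\sqrt m)\Big)^{1/m}.$$
*If volumes are Pareto, with $K$ and $\beta$ fixed, then $\log\Gamma(\mathrm{on},\mathrm{pop})=(\tfrac12\log\bar v+O(1))/\bar v$ as $\bar v\to\infty$.*

*Proof.* Let $I_1$ be the mutual information between $(\ell,t_1)$ and the whole gap sequence, given $N\ge1$. Theorem 1(c) and the chain rule give
$$\bar v\,(\mathcal H_{\rm on}-\mathcal H_{\rm pop})=\Pr(N\ge1)\,I_1.\tag{7}$$
Since $\bar v p_\infty=m\Pr(N\ge1)$, we have $\log\Gamma=I_1/m$.

Let $u_1<\dots<u_n$ be the times of the repeat requests, measured from the first request. Given the class $j$, the volume $V$ and $t_1$, their density is
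$$e^{R-V}V^n\prod_i\lambda_j(t_1+u_i)\le e^{R}\,e^{-n}n^n\prod_i\lambda_j(u_i),\qquad R=\int_0^{t_1}\ell.$$
Here $R$ is a unit exponential conditioned to lie below $V$, so its mean is at most $1$.

We compare this with a fixed law $Q$. It chooses a class uniformly, chooses $n$ with probability $e^{-n/(2m)}e^{-n}n^n/(A\,n!)$, and sorts $n$ independent samples from the chosen shape. By Stirling's bound, the normalizing constant satisfies
$$A\le1+\int_0^\infty\frac{e^{-x/(2m)}}{\sqrt{2\pi x}}\,dx=1+\sqrt m.$$
The likelihood ratio to $Q$ is at most $KA\,e^{R+n/(2m)}$. Mutual information is at most the mean relative entropy to any fixed law. Hence $I_1\le\log(KA)+3/2$, which is the first claim.

For the matching lower bound, $\mathbb E(V-N)^2=\bar v$ and the Gaussian entropy bound give
$$\log2+\Pr(N\ge1)I_1\ge I(V;N)\ge H(V)-\tfrac12\log(2\pi e\bar v).$$
For Pareto volumes, $H(V)=\log\bar v+O(1)$ and $m=\bar v+O(1)$. ∎

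For example, with four classes and $m=100$, the ratio is below $1.06$. A perfect predictor then saves little over the best use of the request history and the traffic law.

### D. The loss of LRU

In our notation, the formula of [1] says that LRU has hit probability $\Pr(X\le T)$, where $\mathbb E\min(X,T)=c$. This is its exact large-cache limit [4, Sec. 5]. The slope of this curve is the hazard rate of $X$ at $T$. For decaying popularity the hazard rate is non-increasing, so the curve is concave and equals $h_{\rm rec}$.

**Corollary 2.** *Let popularity be decaying.*

*(a) The quantity $p_\infty\log\Gamma(\mathrm{rec},\mathrm{on})$ is the mutual information between the next gap and the request history of the content.*

*(b) We have $h_{\rm rec}=h_{\rm on}$ if and only if, apart from contents with $\ell\equiv0$, we have $\ell=a\mathbf 1_{[0,D)}$ with a constant $a$ and an exponentially distributed $D$. In particular, LRU is never optimal at all sizes in a decaying $K$-class model.*

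*(c) For one fixed shape and Pareto volumes with fixed $\beta$,*
$$\liminf_{\bar v\to\infty}\Gamma(\mathrm{rec},\mathrm{on})\ge\sqrt{1+\frac{e^{-2\gamma_E}}{(\beta-1)^2}}.$$

*Proof.* Part (a) is Theorem 1(c). By (6), the two curves coincide exactly when this information vanishes. That happens exactly when the gaps form a terminating renewal process. The traffic described in (b) has this property, by lack of memory. The converse is a relative of Kingman's description of the Cox processes that are renewal processes [20], and we prove it directly.

Condition on $N\ge1$. Put $r(u)=\ell(t_1+u)$ and $R(u)=\int_0^ur$. Let $f$ be the non-increasing density of finite gaps, and let $a=f(0+)>0$. The renewal property says that, for almost all $0<u_1<\dots<u_j$,
$$\mathbb E\big[r(u_1)\cdots r(u_j)e^{-R(u_j)}\big]=f(u_1)f(u_2-u_1)\cdots f(u_j-u_{j-1}).\tag{8}$$
Let $u_2,\dots,u_j$ decrease to $u_1=u$. The integrand is bounded, since $R(u)\ge ur(u)$. We obtain $\mathbb E[r(u)^je^{-R(u)}]=a^{j-1}f(u)$ for almost every $u$, and in particular $a<\infty$. The cases $j=1,2,3$ give
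$$\mathbb E\big[r(u)(r(u)-a)^2e^{-R(u)}\big]=0.$$
Thus $r=a\mathbf 1_{[0,\zeta)}$ for some finite random $\zeta$. Equation (8) with $j=1,2$ now gives $\Pr(\zeta>u+x)=\Pr(\zeta>u)\Pr(\zeta>x)$. So $\zeta$ is exponential, say with rate $\mu$.

Given a non-zero $\ell$, the age $t_1$ has positive density near $0$. Hence $\ell=a\mathbf 1_{[0,D)}$ for some random $D$. Finally, $\Pr(\zeta>u)=e^{-\mu u}$ is proportional to $e^{au}\int_u^\infty e^{-at}\Pr(D>t)dt$. Differentiation shows that $\Pr(D>u)$ is proportional to $e^{-\mu u}$, which proves (b).

For (c), let $T$ be the age at a typical request, and let $U=\log(V/V_{\min})$ for its content. These are independent, $T$ has density $\lambda$, and $U$ is exponential with rate $\beta-1$. Jointly with them, $V_{\min}X$ converges in law to $\xi e^{-U}/\lambda(T)$, where $\xi$ is an independent unit exponential. Mutual information is lower semicontinuous, so
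$$\liminf(\mathcal H_{\rm rec}-\mathcal H_{\rm pop})\ge H(\log\xi-U)-H(\log\xi).$$
We have $H(\log\xi)=1+\gamma_E$ and $H(U)=1-\log(\beta-1)$. By the entropy power inequality, the right side is at least $\frac12\log(1+e^{-2\gamma_E}(\beta-1)^{-2})$. To conclude, $p_\infty\to1$, and $\mathcal H_{\rm on}-\mathcal H_{\rm pop}\to0$ by Corollary 1. ∎

### E. The advantage of clairvoyance

**Corollary 3.** *If popularity is decaying, then $\Gamma(\mathrm{pop},\mathrm{cl})\ge e^{\gamma_E}$. In a decaying $K$-class model with fixed bounded shapes of finite lifetime,*
$$\Gamma(\mathrm{on},\mathrm{cl})=e^{\gamma_E}\Big(1+O\Big(\frac{\log\bar v}{\bar v}\Big)\Big)\qquad(\bar v\to\infty),$$
*uniformly over the volume distributions.*

*Proof.* We have $G_{\rm cl}(\theta)=\mathbb E(1-\theta X)_+$, so (3) and (4) give $\mathcal H_{\rm cl}=p_\infty+\mathbb E[\log X;X<\infty]$. By Theorem 1(c), $\mathcal H_{\rm pop}$ is the mean hazard accumulated up to $X$, which equals $p_\infty$, minus the mean log-hazard at $X$ on $\{X<\infty\}$. Hence
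$$\bar v\,(\mathcal H_{\rm pop}-\mathcal H_{\rm cl})=-\mathbb E\sum_{i<N}\log\big(X_i\,\ell(t_{i+1})\big).$$

Put $R_i=\int_{t_i}^{t_{i+1}}\ell$. Given $\ell$, these are the spacings of a unit Poisson process on $[0,V]$, so their mean measure is $(V-x)_+e^{-x}dx$. For a unit exponential $\xi$ we have $\mathbb E\log\xi=-\gamma_E$. Therefore, for fixed $\ell$,
$$\mathbb E\sum_{i<N}(-\log R_i-\gamma_E)=\operatorname{Cov}\big(\min(\xi,V),\log\xi\big)\in[0,1].$$
The bounds hold because $\min(\xi,V)$ and $(\xi-V)_+$ both increase with $\xi$, and $\operatorname{Cov}(\xi,\log\xi)=1$.

Now $X_i\ell(t_{i+1})\le R_i\le X_i\ell(t_i)$. Put $W=\log(\ell(t_1)/\ell(t_N))$, with $W=0$ if $N=0$. Telescoping gives
$$0\le\mathcal H_{\rm pop}-\mathcal H_{\rm cl}-\gamma_Ep_\infty\le\frac{1+\mathbb EW}{\bar v},$$
which proves the first claim.

For the second, $\lambda_j(t)\le\min(\lambda_j(0),2L_j/t^2)$, so $M=\max_j\lambda_j(0)^{1/3}\int\lambda_j^{2/3}$ is finite. Since $e^{W/3}\le1+\sum_i(\ell(0)/\ell(t_i))^{1/3}$, Jensen's inequality gives $\mathbb EW\le3\log(1+M\bar v)$. The right side of (7) is also $O(\log\bar v)$, because $m\le\bar v/\Pr(N\ge1)$. Finally, $p_\infty\ge1-1/\bar v$. ∎

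Euler's constant enters through $\mathbb E\log\xi$, as it does in entropy estimation from recurrence times [21]. The same factor $e^{\gamma_E}$ arises in a different comparison, between the miss rates of LRU and static caching under Zipf laws [22].

## III. Extension to unknown popularity profiles

Corollary 1 relies on a short list of known shapes. We now allow each content its own random shape, which may rise as well as fall, and we look for a policy that knows nothing about the traffic. A shape has *at most $k$ peaks* if every set $\{\lambda>a\}$, $a>0$, is a union of at most $k$ intervals.

Put $b_n=1+n^{1/3}$. For each $\theta>0$, a content has a *credit* $z_\theta$ that evolves as follows.

- It is set to $1$ at the first request.
- At the $n$-th request, $n\ge2$, it becomes $\min(z_\theta+1,b_n)$.
- After the $n$-th request it falls at speed $\theta$, stopping at $-b_n$.

The credit is continuous and non-increasing in $\theta$. The *score* of the content is $\sup\{\theta:z_\theta>0\}$, so the score exceeds $\theta$ exactly when $z_\theta>0$.

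On a miss, the policy CREDIT adds the requested content. If it then has $C+1$ contents, it discards one of lowest score. Scores are computed from the request history, which is also kept for contents outside the cache. Among contents requested only once, the scores give the LRU order.

**Theorem 2.** *Let volumes be Pareto with exponent $\beta>1$ and independent of the shapes.*

*(a) Let the shapes have any distribution with a finite mean number $\bar k$ of peaks. For every $c>0$, in the large-cache limit, the hit probability of CREDIT satisfies*
$$\liminf p_{\rm hit}\ge h_{\rm pop}(c)-(6\beta+24\bar k)\,\bar v^{-2/3}.$$

*(b) There is an absolute constant $a_0>0$ with the following property. If $V_{\min}\ge8$, there are a distribution of non-increasing shapes and a size $c$ for which*
$$h_{\rm on}(c)\le h_{\rm pop}(c)-a_0\,(1-1/\beta)^{1/3}\,\bar v^{-2/3}.$$

Part (a) does not need (1). Its exponent balances two losses. A credit of range $b$ confuses rates within a relative distance $1/b$ of the threshold, at a cost of order $b^{-2}$ per request. It also reacts late, at a cost of order $b$ per peak.

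*Proof of (a).* We may assume $\bar v\ge1$. Fix $\theta$, and consider the timer that holds a content while $z=z_\theta>0$. Let $p(\theta)$ be its hit probability and $c(\theta)$ its mean holding time per request. For any timer using "pop", the net gain per content is the mean of $\int(\ell-\theta)dt$ over the times at which the content is held. Hence
$$\bar v\big[G_{\rm pop}(\theta)-p(\theta)+\theta c(\theta)\big]\le\mathbb E\int_{t_1}^\infty\rho\,dt,\qquad
\rho=(\ell-\theta)_+-(\ell-\theta)\mathbf 1_{z>0}\ge0,\tag{9}$$
where the integral is zero if $N=0$.

*Step 1: a potential for fixed $\ell$ and $b\ge2$.* Put $s=\min(\ell/\theta,\theta/\ell)$ and $\varphi(z)=\int_0^z\psi$, where, with $0^0=1$,
$$\psi(x)=\begin{cases}s^{b-1}-w(x),\quad w(x)=s^{(x-1)_+},&\text{if }\ell\ge\theta,\\[2pt] w(x)-s^{b},\quad w(x)=s^{(-x)_+},&\text{if }\ell<\theta.\end{cases}$$
In both cases $|\psi|\le1$, $\psi(-b)\le0$, and $\psi\ge0$ on $[b,\infty)$. So the floor at $-b$, and a cap at any level of at least $b$, can only lower the drift of $\varphi(z)$. That drift is therefore at most
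$$\Delta=\ell\int_z^{z+1}\psi-\theta\psi(z).$$

If $\ell\ge\theta$, then
$$\Delta=(\ell-\theta)s^{b-1}+\Big[\theta w(z)-\ell\int_z^{z+1}w\Big].$$
The bracket is non-positive because $w\ge s\,w(z)$ on $[z,z+1]$. It equals $\theta-\ell$ when $z\le0$.

If $\ell<\theta$, then
$$\Delta=(\theta-\ell)s^{b}+\Big[\ell\int_z^{z+1}w-\theta w(z)\Big].$$
The bracket is non-positive because $s\,w\le w(z)$ on $[z,z+1]$. It equals $\ell-\theta$ when $z>0$. In both cases,
$$\rho+\Delta\le\ell\,(1-s)s^{b-1}.\tag{10}$$

*Step 2: changes of $b$ and $\ell$.* Let $B=b_N$, and let the shape have $k$ peaks. The potential depends on $b$ only through the term $\pm zs^{d}$, where $d$ is $b-1$ or $b$. We have $|\partial s^d/\partial d|\le1/(ed)$, and just after request $n+1$ we have $|z|\le b_{n+1}\le e(b_n-1)$. Replacing $b_n$ by $b_{n+1}$ thus changes $\varphi$ by at most $b_{n+1}-b_n$. These changes sum to at most $B-2$.

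Next write $y=\log(\ell/\theta)$, so that $s=e^{-|y|}$. The two terms of $\psi$ contribute to $\partial\varphi/\partial y$ with opposite signs. Using $|z|\le b\le2d$,
$$\Big|\frac{\partial\varphi}{\partial y}\Big|\le\max\Big(b\,d\,e^{-|y|d},\ \int_0^bue^{-|y|u}du\Big)\le\min\Big(B^2,\frac3{2y^2}\Big).$$
The last expression has integral less than $5B$ over the real line. Along any increasing sequence of times, $\ell$ crosses each level at most $2k$ times. The changes of $\varphi$ caused by updating $\ell$ at those times therefore sum to at most $10kB$.

Condition on $\ell$ and $t_1$, and partition a bounded interval starting at $t_1$. On each cell, freeze the value of $\ell$ used in $\varphi$ and apply Dynkin's formula. Then let the mesh tend to zero. Dominated convergence applies, because $\ell$ is continuous almost everywhere and the frozen drifts are bounded by $\ell+\theta$. At the two ends of the interval, $|\varphi|$ is at most $1$ and $B$. Letting the interval grow, we obtain from (10)
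$$\mathbb E\int_{t_1}^\infty\rho\,dt\le\mathbb E\int_{t_1}^\infty\ell\,(1-s)s^{b-1}dt+12\,\mathbb E[kB].\tag{11}$$
Since $k$ is independent of $N$, the last term is at most $12\bar k(1+\bar v^{1/3})\le24\bar k\,\bar v^{1/3}$.

*Step 3: averaging over the volume.* Put $\Lambda(t)=\int_0^t\lambda$. The number of requests before age $t$ stochastically dominates a Poisson variable $N_0$ of mean $V_{\min}\Lambda(t)$. We may therefore replace $b$ in (11) by $b_{\max(N_0,1)}$, whose law does not involve $V$.

After division by $\bar v$, the integral in (11) is then bounded by an average. In this average, $t$ has density $\lambda$, and $\log V$ is independent of $(\lambda,t,N_0)$ with density at most $\beta-1$. Averaging first over $\log V$ gives at most
$$(\beta-1)\int_{\mathbb R}(1-e^{-|y|})e^{-(b-1)|y|}dy=\frac{2(\beta-1)}{b(b-1)}\le\frac{2(\beta-1)}{(1+N_0)^{2/3}}.$$
Now $\Lambda(t)$ is uniform on $[0,1]$, so every value of $N_0$ has probability at most $1/V_{\min}$. Consequently
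$$\mathbb E(1+N_0)^{-2/3}\le\frac1{V_{\min}}\int_0^{V_{\min}}x^{-2/3}dx=3V_{\min}^{-2/3}.$$
Also $(\beta-1)V_{\min}^{-2/3}\le\beta\bar v^{-2/3}$. Put $\varepsilon=(6\beta+24\bar k)\bar v^{-2/3}$. Then (9) and (11) give
$$p(\theta)\ge G_{\rm pop}(\theta)+\theta c(\theta)-\varepsilon\ge h_{\rm pop}(c(\theta))-\varepsilon.\tag{12}$$

*Step 4: the capacity constraint.* For a requested content, $\theta$ times its total holding time is the sum of the upward jumps of $(z_\theta)_+$. This sum is continuous in $\theta$ and lies in $[1,N]$. So $c(\theta)$ is continuous and takes every value in $(0,\infty)$.

Choose $\theta$ and $\delta>0$ with $c(\theta)+\delta<c$, and fix $x<\infty$. A content with positive credit at some point of a time interval of length $\delta$ either has it at the start or is requested during the interval. The number of such contents is Poisson with mean at most $\gamma\bar v(c(\theta)+\delta)$.

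By the Mecke formula, the same holds for the other contents as seen from a typical request, independently of the requested content. A union bound over $\lceil x/\delta\rceil$ intervals shows that, with probability tending to $1$, fewer than $C$ of them have score above $\theta$ at each moment of the next $x$ time units. On this event CREDIT cannot discard the requested content during that period while its credit stays positive.

Letting $x\to\infty$ gives $\liminf p_{\rm hit}\ge p(\theta)$. Now apply (12) and let $c(\theta)$ increase to $c$. ∎

*Proof of (b).* We use a staircase of the kind familiar from monotone density estimation [25]. Let $J=\lfloor V_{\min}^{1/3}\rfloor\ge2$, and split $[0,1)$ into $J$ equal blocks. With independent fair bits $\sigma_1,\dots,\sigma_J\in\{0,1\}$, set
$$\lambda=\frac32-\frac{j-1/2}{J}\pm\frac{\sigma_j}{2J}\qquad\text{on block }j,$$
with the plus sign on the first half of the block and the minus sign on the second. Set $\lambda=0$ from age $1$ on. This shape is non-increasing, has integral $1$, and lies in $[1/2,3/2]$ on $[0,1)$. Condition (1) holds.

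Let $Y$ consist of "on", $V$ and $t_1$, so that $h_{\rm on}\le h_Y$. Since $V$ is known under $Y$, the difference $G_{\rm pop}-G_Y$ is a sum of non-negative contributions from the contents with $V\le2V_{\min}$ and from the rest. Call the first contribution $D(\theta)$.

For these contents, under either information, it is optimal to hold until age $1$ if $\theta<V_{\min}/2$, and never to hold if $\theta>3V_{\min}$. So $D$ vanishes outside $[V_{\min}/2,3V_{\min}]$. Applying Theorem 1(c), equation (6) and the chain rule to these contents gives
$$\bar v\int D(\theta)\frac{d\theta}\theta=\mathbb E\big[I_{V,t_1};\ V\le2V_{\min},\ N\ge1\big],$$
where $I_{V,t_1}$ is the mutual information between the bits and the gaps for given values of $V$ and $t_1$.

With probability at least $1/4$, we have $V\le2V_{\min}$ and $t_1$ lies in the first block. The bits $\sigma_2,\dots,\sigma_J$ are then still independent and fair. The number of requests in the first half of block $j\ge2$ is Poisson, with one of two means according to $\sigma_j$. These means differ by $V/(4J^2)$ and are at most $3V/(4J)$. Their square roots thus differ by at least $\sqrt{V/(48J^3)}\ge1/7$.

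The Hellinger affinity of the two laws is therefore at most $e^{-1/98}$, so their total variation distance is at least $1-e^{-1/98}$. By Pinsker's inequality, the count carries at least $\iota=\frac12(1-e^{-1/98})^2$ nats about $\sigma_j$. Independence of the bits gives $I_{V,t_1}\ge(J-1)\iota$. Hence, for some $\theta$,
$$D(\theta)\ge\frac{(J-1)\iota}{4\bar v\log6}\ge\frac{\iota}{12\log6}\cdot\frac{V_{\min}^{1/3}}{\bar v}.$$
At a size $c$ attaining $G_{\rm pop}(\theta)$, we have $h_{\rm pop}(c)-h_Y(c)\ge D(\theta)$. Substituting $V_{\min}=(1-1/\beta)\bar v$ completes the proof. ∎

## IV. Conclusions

For large caches under shot noise traffic satisfying (1), the entropy of the optimal hit curve is an optimal code length. For one fixed bounded decaying shape of finite lifetime and large Pareto volumes, this separates the distance from LRU to Belady into three parts. Using the request history gives a memory gain that does not vanish. Knowing the popularity adds a gain of order $(\log\bar v)/\bar v$. The remaining factor $e^{\gamma_E}$ requires knowledge of individual future requests.

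With unknown shapes, independent Pareto volumes and a bounded mean number of peaks, the worst-case cost of not knowing popularity is of order $\bar v^{-2/3}$ in hit probability, and CREDIT attains this order.

The memory ratios are averages of marginal memory, and they need not hold at each cache size. The constants in Theorem 2 are not optimized, so its bounds are informative only for large volumes. We have not charged for the storage of request histories.

## Appendix: Caches of fixed size

*Proof of Proposition 1.* Consider the requests in $(0,t]$, and truncate their holding times at time $t$. The holding times sum to at most $Ct$, and every hit in $(0,t]$ ends one of them. By the Mecke formula, the expected sum of any quantity over these requests is $\gamma\bar vt$ times its mean for a typical request. In that mean, the time of the request is uniform on $(0,t]$, and both this time and the other contents are independent of $(X,Y)$. The policy thus defines a timer with $\mathbb E\min(X,\tau)\le c$, which gives the upper bound.

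For the lower bound, put $C'=C-\sqrt{C\log C}$. By concavity there are timers with $\gamma\bar v\,\mathbb E\min(X,\tau)\le C'$ and hit probability at least $(C'/C)h_Y(c)$, up to an arbitrarily small error. Run such a timer after every request. Store the content for the duration of its timer only if fewer than $C$ other timers are running at the time of the request. This respects the capacity.

The number of other running timers is independent of $(X,\tau)$ and is Poisson with mean at most $C'$. By the Chernoff bound, it reaches $C$ with probability at most $e^{-(C-C')^2/(2C)}=C^{-1/2}$. Hence $p^*\ge(1-C^{-1/2})(C'/C)h_Y(c)$, which implies the claim. ∎

## References

[1] M. Ahmed, S. Traverso, P. Giaccone, E. Leonardi, S. Niccolini, "Analyzing the performance of LRU caches under non-stationary traffic patterns," arXiv:1301.4909, 2013.

[2] H. Che, Y. Tung, Z. Wang, "Hierarchical Web caching systems: modeling, design and experimental results," *IEEE JSAC*, 2002.

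[3] E. Leonardi, G. L. Torrisi, "Modeling LRU caches with shot noise request processes," arXiv:1411.4759.

[4] F. Olmos, C. Graham, A. Simonian, "Cache miss estimation for non-stationary request processes," arXiv:1511.07392.

[5] L. A. Belady, "A study of replacement algorithms for a virtual-storage computer," *IBM Syst. J.*, 1966.

[6] M. Leconte, G. Paschos, L. Gkatzikis, M. Draief, S. Vassilaras, S. Chouvardas, "Placing dynamic content in caches with small population," arXiv:1601.03926.

[7] A. Ferragut, I. Rodríguez, F. Paganini, "Optimizing TTL caches under heavy-tailed demands," *ACM SIGMETRICS*, 2016.

[8] N. K. Panigrahy, P. Nain, G. Neglia, D. Towsley, "A new upper bound on cache hit probability for non-anticipative caching policies," *ACM TOMPECS*, 2022.

[9] M. Carrasco, A. Ferragut, F. Paganini, "Optimal local storage policy based on stochastic intensities and its large scale behavior," arXiv:2412.00279.

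[10] J. S. Vitter, P. Krishnan, "Optimal prefetching via data compression," *J. ACM*, 1996.

[11] G. Pandurangan, E. Upfal, "Entropy-based bounds for online algorithms," *ACM Trans. Algorithms*, 2007.

[12] R. Kumar, R. Levin, J. Naor, D. Panigrahi, "Stochastic caching via subset entropy," arXiv:2607.03947.

[13] J. Li, S. Shakkottai, J. C. S. Lui, V. Subramanian, "Accurate learning or fast mixing? Dynamic adaptability of caching algorithms," arXiv:1701.02214.

[14] G. Paschos, A. Destounis, L. Vigneri, G. Iosifidis, "Learning to cache with no regrets," arXiv:1904.09849.

[15] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[16] J. L. Kelly, "A new interpretation of information rate," *Bell Syst. Tech. J.*, 1956.

[17] M. J. Schervish, "A general method for comparing probability assessors," *Ann. Statist.*, 1989.

[18] J. A. McFadden, "The entropy of a point process," *J. SIAM*, 1965.

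[19] F. Proschan, "Theoretical explanation of observed decreasing failure rate," *Technometrics*, 1963.

[20] J. F. C. Kingman, "On doubly stochastic Poisson processes," *Proc. Cambridge Philos. Soc.*, 1964.

[21] U. M. Maurer, "A universal statistical test for random bit generators," *J. Cryptology*, 1992.

[22] P. R. Jelenković, "Asymptotic approximation of the move-to-front search cost distribution and least-recently used caching fault probabilities," *Ann. Appl. Probab.*, 1999.

[23] E. S. Page, "Continuous inspection schemes," *Biometrika*, 1954.

[24] A. J. Smith, "Sequentiality and prefetching in database systems," *ACM Trans. Database Syst.*, 1978.

[25] L. Birgé, "Estimating a density under order restrictions: nonasymptotic minimax risk," *Ann. Statist.*, 1987.
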